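\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\dff}{\triangleq}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\Cort}{C_{\rm ort}}
\newcommand{\Cmon}{C_{\rm mon}}
\newcommand{\Cerg}{C_{\rm erg}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\step}[1]{\medskip\noindent\underline{\textbf{#1}}:\\}
\allowdisplaybreaks

\begin{document}
\title{The Gain of Adapting the Broadcast Approach\\ to the Multiuser Channel:\\ Monotone Strategies under I.I.D.\ Finite-State Fading}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
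The average sum-rate of the $K$-user slowly fading Gaussian multiple access channel is studied. The gains are i.i.d.\ with $\ell$ possible values, the users have equal average power, and only the receiver knows the gains. For two users, Kazemi and Tajer proposed assigning information streams to the joint channel states, with each stream decoded in its own state and in all stronger ones. The average sum capacity of this assignment is determined exactly for every $K$, $\ell$, and power. It equals the rate of time division with single-user layering. The possible improvement is then bounded for all \emph{monotone} strategies, that is, arbitrary codes and stream assignments under which no user's decoded rate drops when some channel becomes stronger. Such a strategy never exceeds twice the time-division rate by more than $1.33$ bits. For fixed $K$ and $\ell\ge K+1$, as the time-division rate grows, the best improvement factor over all fading laws converges to a constant $\gamma_K$, and one Gaussian stream per user suffices to approach it. This constant is $8-4\sqrt3\approx1.072$ for two users and $2-(\frac{\pi}{2}+o(1))\sqrt{\ln K/K}$ for many users, so the factor two cannot be lowered uniformly in $K$.
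\end{abstract}

\section{Introduction}\label{sec:intro}

A transmitter that faces slow fading without channel state information (CSI) does not know what rate its channel supports. In the broadcast approach, which Shamai~\cite{Sh97} developed from Cover's view of compound channels~\cite{Cover}, it sends several streams, and the receiver recovers a subset that depends on the realized state. For one single-antenna user the states are totally ordered. The best average rate then follows from the capacity region of the Gaussian broadcast channel~\cite{Bergmans,SS03}. With $\ell$ states it lies within $\frac12\log_2\ell$ bits of the ergodic capacity~\cite{YLST}.

In the multiple access channel (MAC) the states are only partially ordered, and deciding what to decode in each state becomes part of the design. Shamai~\cite{Sh00} and Minero and Tse~\cite{MT07} let each user match its streams to its own gain. Minero, Franceschetti, and Tse~\cite{MFT} treat users that are either active or silent, and find the symmetric throughput to within one bit. Transmitters that know their own gains are considered in~\cite{Pillai,ZTS}, and the area is surveyed in~\cite{TSS}.

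Kazemi and Tajer~\cite{KT} match the streams to the \emph{joint} state of two users. Their design rests on the principle that strengthening any channel, one's own or the other user's, should only add to what is decoded. They implement it with $\ell^2$ streams per user, derive an achievable region and, for $\ell=2$, an outer bound, and report numerical gains in the average sum-rate. Two questions are left open by this work. What is the best average sum-rate of their stream assignment? How much more can be obtained from the principle itself, if the assignment and the codes are arbitrary?

In this paper, we address both questions for $K$ users with i.i.d.\ finite-state gains and equal average power constraints.
\begin{itemize}
\item The average sum capacity $\Cort$ of the assignment of~\cite{KT} is exactly the rate of time division with single-user layering (Theorem~\ref{thm:ort}). Thus this assignment gains nothing from the joint state in terms of the average sum-rate. On the other hand, $\Cort$ can exceed the average sum-rate of the achievable region of~\cite{KT} by a factor arbitrarily close to $\ell$ (Proposition~\ref{prop:gap}).
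\item The principle does allow a gain. Call a strategy monotone if no user's decoded rate decreases when a gain increases. We construct monotone strategies that, on suitable fading laws, approach $\gamma_K\Cort$, where $\gamma_K$ is defined by a counting problem on $\{0,\dots,K\}^K$ (Theorem~\ref{thm:ach}).
\item Every monotone strategy has average sum-rate at most
\[
\min\Big\{\gamma_K\big(\Cort+\tfrac12\log_2\ell\big),\;\;2\,\Cort+\log_2\tfrac52,\;\;5\,\Cort\Big\}
\]
(Theorem~\ref{thm:outer}). The first term shows that $\gamma_K$ is the exact extremal gain at large rates, for any fixed $\ell\ge K+1$. The other two have constants that depend on neither $K$ nor $\ell$.
\item We find $\gamma_2=8-4\sqrt3$, and show that $\gamma_K\le2$ and $\gamma_K\to2$, with the exact second-order term (Theorem~\ref{thm:gamma}).
\end{itemize}
For comparison, a familiar random access scheme shows that the extremal gain without monotonicity is $K$ (Remark~\ref{rem:aloha}). We know of no earlier bound for monotone strategies that improves on this factor. We do not determine the extremal gain when the rates are bounded. For two users it is strictly larger than $\gamma_2$ (Section~\ref{sec:eval}).

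Several of our tools are borrowed. The equal-gain states are treated as a degraded broadcast channel, as in the two-state outer bound of~\cite{KT}. Lemma~\ref{lem:genie} is a side-information argument of the type used in~\cite{MFT}. One summation in Appendix~\ref{app:outer} is the computation behind the duality of Gaussian multiple access and broadcast channels~\cite{JVG}. The new steps in the converse are a reduction of arbitrary monotone codes to the counting problem, and the conversion of a monotone code into a random single-user code that has half of its average rate.

Section~\ref{sec:model} gives the model. Section~\ref{sec:ort} treats the assignment of~\cite{KT}, Section~\ref{sec:mon} treats general monotone strategies, and Section~\ref{sec:conc} concludes. The longer proofs are in the appendices.

\section{Channel Model}\label{sec:model}

There are $K\ge2$ users and $\ell$ power gains $0<\alpha_1<\dots<\alpha_\ell$. In state $\bs=(s_1,\dots,s_K)\in\{1,\dots,\ell\}^K$ the receiver observes
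\begin{equation}
Y_{\bs}=\sum_{k=1}^K\sqrt{\alpha_{s_k}}\,X_k+N\ ,
\end{equation}
where $N$ is real white Gaussian noise of unit variance. The state $\bS$ is constant over the block and is known only to the receiver. Its coordinates are i.i.d.\ with $\PP(S_k=m)=p_m>0$. We write
\[
F_m\dff\sum_{j\le m}p_j\ ,\qquad q_m\dff\sum_{j\ge m}p_j\ ,\qquad C(x)\dff\tfrac12\log(1+x)\ ,
\]
where $\log$ has base two. Inequalities between states are coordinatewise.

A \emph{strategy} gives each user finitely many streams. Stream $w$ has a rate $R_w$ and a decoding set $D_w\subseteq\{1,\dots,\ell\}^K$, and the streams carry independent uniform messages. The length-$n$ codeword of a user is an arbitrary function of that user's messages, with energy at most $nP$. The strategy is \emph{achievable} if there is a sequence of codes, with rates tending to $(R_w)$, for which in each state $\bs$ all streams with $\bs\in D_w$ are recovered with vanishing average error probability. The decoded rate of user $k$ and the average sum-rate are
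\begin{equation}
r_k(\bs)\dff\sum_{w\text{ of user }k:\ \bs\in D_w}R_w\ ,\qquad \bar R\dff\E\sum_{k=1}^Kr_k(\bS)\ .
\end{equation}
We consider two classes of strategies.
\begin{itemize}
\item In an \emph{orthant} strategy, each decoding set has the form $D_w=\{\bs:\bs\ge\bt_w\}$ for some corner $\bt_w$. For $K=2$ this is the assignment of~\cite{KT}, whose streams $W^1_{uv}$ and $W^2_{uv}$ have corners $(v,u)$ and $(u,v)$, respectively.
\item In a \emph{monotone} strategy, $r_k(\bs)\le r_k(\bs')$ for all $k$ whenever $\bs\le\bs'$. The decoded sets of streams need not be nested.
\end{itemize}
Let $\Cort$ and $\Cmon$ be the suprema of $\bar R$ over the achievable strategies of the two classes. Every orthant strategy is monotone, so $\Cort\le\Cmon$.

\section{Orthant Strategies}\label{sec:ort}

\subsection{Background: The Single-user Channel}

Set $\nu_m\dff1/\alpha_m$, $\nu_{\ell+1}\dff0$, and $\delta_m\dff\nu_m-\nu_{m+1}$. Suppose that one transmitter sends $\ell$ independent messages, and that the first $m$ of them, of total rate $\rho_m$, must be recovered from $\sqrt{\alpha_m}X+N$ for each $m$. By the capacity theorem for the Gaussian broadcast channel~\cite{Cover,Bergmans}, this is possible with power $Q$ if and only if
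\begin{equation}\label{eq:BC}
\Pi(\rho)\dff\sum_{m=1}^\ell\delta_m\big(4^{\rho_m}-1\big)\le Q\ .
\end{equation}
The converse needs the power constraint only on average over the messages. The single-user average capacity and the ergodic capacity are
\begin{align}
T(Q)&\dff\max\Big\{\sum_mp_m\rho_m:\ 0\le\rho_1\le\dots\le\rho_\ell,\ \Pi(\rho)\le Q\Big\}\ ,\\
\Cerg(Q)&\dff\sum_mp_mC(\alpha_mQ)\ .
\end{align}
We need the following standard properties. The second is from~\cite{YLST}.

\begin{lemma}\label{lem:T}
For $c\ge1$ we have $T(cQ)\le\min\{cT(Q),\,T(Q)+\frac12\log c\}$. Moreover,
\[
\Cerg(Q)-\tfrac12\log\ell\le T(Q)\le\Cerg(Q)\ .
\]
\end{lemma}
\begin{proof}
Replacing $\rho$ by $\rho/c$, or by $(\rho-\frac12\log c)^+$, divides $\Pi$ by at least $c$. This gives the first claim. For nondecreasing $\rho$ we have $\Pi(\rho)\ge\nu_m(4^{\rho_m}-1)$ for every $m$, so $T(Q)\le\Cerg(Q)$. The choice $\rho_m=C(\alpha_mQ)$ has $\Pi(\rho)\le\ell Q$, so $\Cerg(Q)\le T(\ell Q)\le T(Q)+\frac12\log\ell$.
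\end{proof}

\subsection{Average Sum Capacity}

\begin{theorem}[Orthant Capacity]\label{thm:ort}
For every $K$, every power, and every i.i.d.\ finite-state fading law,
\begin{equation}
\Cort=T(KP)\ .
\end{equation}
This rate is achieved by time division with $\ell$ streams per user. In any orthant strategy that achieves it, each stream whose corner has two or more coordinates larger than $1$ has rate zero.
\end{theorem}
\begin{proof}
Let each user transmit alone for a fraction $1/K$ of the block, using an optimal single-user code of power $KP$. The $m$th stream of user $k$ is decoded whenever $s_k\ge m$. This is an orthant strategy with $\bar R=T(KP)$.

For the converse, take an achievable orthant strategy. Let $m_w$ be the largest coordinate of $\bt_w$, and put $\rho_m\dff\sum_{w:\,m_w\le m}R_w$. In state $(m,\dots,m)$ the receiver decodes all streams with $m_w\le m$. After subtracting a known mean, it observes $\sqrt{\alpha_m}X+N$ with $X=\sum_k(X_k-\E X_k)$. The users are independent, so $X$ has average power at most $KP$. Hence $\Pi(\rho)\le KP$ by~\eqref{eq:BC}, and
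\[
\bar R=\sum_wR_w\prod_{k=1}^Kq_{t_{w,k}}\le\sum_wR_w\,q_{m_w}=\sum_mp_m\rho_m\le T(KP)\ .
\]
Since $q_m<1$ for $m>1$, the first inequality is strict if a stream of positive rate has two corner coordinates larger than $1$.
\end{proof}

The same two arguments give a whole section of the capacity region of the network in~\cite{KT}.

\begin{corollary}\label{cor:region}
Let $K=2$, let $W^1_{uv}$ and $W^2_{uv}$ have a common rate $R_{uv}$, and let $R_{uv}=0$ for $u>v$. These rates are achievable if and only if $\Pi(\rho)\le2P$, where $\rho_m=2\sum_{u\le v\le m}R_{uv}$.
\end{corollary}
\begin{proof}
Necessity was shown above. For sufficiency, use time division, and let user $i$ place all streams $W^i_{uv}$ with $u\le v$ in its $v$th layer.
\end{proof}

\subsection{Comparison with the Superposition Region}

The gains reported in~\cite{KT} compare two superposition schemes with each other, so they do not conflict with Theorem~\ref{thm:ort}. The region of~\cite[Theorem~3]{KT} uses the same power split at both users and a fixed decoding order. These restrictions can be costly.

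\begin{proposition}\label{prop:gap}
For $K=2$, every $\ell\ge2$, and every $\eta>0$, there is an $\ell$-state channel on which $\Cort$ is at least $\ell-\eta$ times the largest average sum-rate in the region of~\cite[Theorem~3]{KT}.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:gap}.
\end{proof}

\section{Monotone Strategies}\label{sec:mon}

\subsection{Codebook Assignment and Decoding}

An orthant expresses a requirement on every channel at once. It cannot express the rule ``decode when at least one channel is strong,'' although that rule is monotone. Table~\ref{table:two} shows a two-user strategy built on it. The strong user is received with enough power to be decoded first, and once it is removed the weak user is decoded as well.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.25}
\caption{A monotone strategy with one stream per user, of rate $\frac12\log(A/3)$.}
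\label{table:two}
\begin{tabular}{|c||c|c|c|c|}
\hline
received powers & $(A,A)$ & $(A^2,A)$ & $(A,A^2)$ & $(A^2,A^2)$\\
\hline\hline
decoded users & none & both & both & both\\
\hline
\end{tabular}
\end{table}

For $K$ users, we let a user of \emph{level} $x\in\{0,\dots,K\}$ be received with power $A^x$. Such a user sits above the noise by about $x$ times the rate of one stream. For $\bx\in\{0,\dots,K\}^K$ define $B_j(\bx)\dff\#\{k:x_k\le j\}$. We say that user $k$ is \emph{served} if
\begin{equation}\label{eq:served}
B_j(\bx)\le j\qquad\text{for every integer }j\ge x_k\ ,
\end{equation}
and we let $L(\bx)$ be the number of served users. A user of level $0$ is never served. Raising any level keeps every served user served. All users are served exactly when $(K+1-x_k)_{k}$ is a parking function in the sense of~\cite{KW}. Define
\begin{equation}\label{eq:gamma}
\gamma_K\dff\sup\ \frac{\E\,L(\xi_1,\dots,\xi_K)}{\E\,\xi_1}\ ,
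\end{equation}
where the supremum is over i.i.d.\ levels $\xi_1,\dots,\xi_K$ in $\{0,\dots,K\}$ with $\E\xi_1>0$.

\subsection{Achievable Rate}

\begin{theorem}[Achievable Gain]\label{thm:ach}
Fix a law in~\eqref{eq:gamma} and $A>K+1$, and let user $k$ have gain $A^{\xi_k}/P$. Give each user one stream of rate $\frac12\log\frac{A}{K+1}$, to be decoded exactly when that user is served. This strategy is monotone and is achievable with Gaussian codebooks. As $A\to\infty$,
\begin{equation}
\Cort\to\infty\qquad\text{and}\qquad\frac{\bar R}{\Cort}\to\frac{\E\,L(\xi_1,\dots,\xi_K)}{\E\,\xi_1}\ .
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:ach}.
\end{proof}

\subsection{Outer Bounds}

The next theorem allows any number of streams and any codes, including structured ones.

\begin{theorem}[Outer Bounds]\label{thm:outer}
For every $K$, every power, and every i.i.d.\ fading law with $\ell$ states,
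\begin{align}
\Cmon&\le\gamma_K\,\Cerg(KP)\le\gamma_K\big(\Cort+\tfrac12\log\ell\big)\ ,\label{eq:outer1}\\
\Cmon&\le2\,T\big(\tfrac52KP\big)\le\min\big\{2\,\Cort+\log\tfrac52\,,\ 5\,\Cort\big\}\ .\label{eq:outer2}
\end{align}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:outer}.
\end{proof}

\begin{corollary}\label{cor:exact}
Fix $K$ and $\ell\ge K+1$. The supremum of $\Cmon/\Cort$ over all channels with at most $\ell$ states and $\Cort\ge\tau$ converges to $\gamma_K$ as $\tau\to\infty$.
\end{corollary}
\begin{proof}
The supremum is at least $\gamma_K$ by Theorem~\ref{thm:ach}, and at most $\gamma_K(1+\frac{\log\ell}{2\tau})$ by~\eqref{eq:outer1}.
\end{proof}

In this limit the fading law is allowed to vary with $\tau$. In the channels of Theorem~\ref{thm:ach}, the ratios between the gains grow along with the received powers.

\subsection{Evaluation of the Gain}\label{sec:eval}

\begin{theorem}[Extremal Gain]\label{thm:gamma}
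We have $\gamma_2=8-4\sqrt3$ and $\gamma_K\le2$ for all $K$. As $K\to\infty$,
\begin{equation}\label{eq:asym}
\gamma_K=2-\Big(\frac\pi2+o(1)\Big)\sqrt{\frac{\ln K}{K}}\ .
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:gamma}.
\end{proof}

For two users, the extremal strategy is that of Table~\ref{table:two}, with the weak state having probability $2-\sqrt3$. By Theorem~\ref{thm:ach} and~\eqref{eq:asym}, no bound $\Cmon\le c\,\Cort+c_K'$ with $c<2$ can hold for all $K$, whatever the constants $c'_K$.

Monotone strategies also gain at moderate power. Take $K=2$, $P=1$,
\[
(\alpha_1,\alpha_2,\alpha_3)=\big(1,\tfrac32,2\big)\ ,\qquad(p_1,p_2,p_3)=\big(\tfrac29,\tfrac19,\tfrac23\big)\ .
\]
Here $\delta=(\frac13,\frac16,\frac12)$, and the constraint $\Pi(\rho)\le2$ reads $\sum_m\delta_m4^{\rho_m}\le3$. By Jensen's inequality the optimum is $4^{\rho_m}=3p_m/\delta_m$, that is, $\rho=(\frac12,\frac12,1)$. Thus $\Cort=\frac56$. One stream of rate $\frac12$ per user can be jointly decoded whenever the two gains sum to at least $3$, which has probability $\frac{73}{81}$. Therefore
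\[
\frac{\Cmon}{\Cort}\ge\frac{146}{135}>1.081>\gamma_2\ .
\]
In particular, the additive term in~\eqref{eq:outer1} cannot be omitted.

\begin{remark}\label{rem:aloha}
Without monotonicity the extremal gain is $K$. Lemma~\ref{lem:single} in Appendix~\ref{app:outer} gives $\bar R\le KT(P)\le K\Cort$ for every strategy. The matching example is the slotted ALOHA rule (see~\cite{MFT}). Let each received power be $A$ with probability $q$ and $1$ otherwise. Decode a user, at rate $C(A/K)$, only when it is the sole strong user. By Lemma~\ref{lem:T} and Theorem~\ref{thm:ort}, $\bar R/\Cort\to K(1-q)^{K-1}$ as $A\to\infty$, and $q$ can be taken small.
\end{remark}

\section{Conclusions}\label{sec:conc}

We have studied how much average sum-rate can be gained by adapting streams to the joint state of a MAC with i.i.d.\ finite-state fading and equal powers. With orthant decoding sets, time division is exactly optimal. With arbitrary monotone strategies and a fixed number $\ell\ge K+1$ of states, the extremal gain at large rates is $\gamma_K$. This is about $7.2\%$ for two users and tends to a factor of two for many users. A rate above $2\Cort+1.33$ bits requires that some user be able to lose rate when a channel improves. We do not know whether $\Cmon\le2\Cort$ holds with no additive term. The case of non-identical fading laws also remains open.

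\appendix

\section{Proof of Proposition~\ref{prop:gap}}\label{app:gap}

For $u<v$, group the streams with indices $uv$ and $vu$, and let the stream with index $vv$ form a group by itself. For $u\le v$, let $\sigma_{uv}$ and $\theta_{uv}$ be the per-user rate and power fraction of group $(u,v)$. Order the groups by $v$ and then by $u$, and let $z_{uv}$ be the total power fraction of the groups after $(u,v)$. The constraints $b_7,b_8,b_{11},b_{12}$ of~\cite[Theorem~3]{KT} state that
\begin{equation}\label{eq:KT}
\sigma_{uv}\le C\Big(\frac{P\alpha_v\theta_{uv}}{1+P(\alpha_v+\alpha_\ell)z_{uv}}\Big)\ ,\qquad
2\sigma_{uv}\le C\Big(\frac{2P\alpha_v\theta_{uv}}{1+2P\alpha_vz_{uv}}\Big)\ .
\end{equation}
Group $(u,v)$ contributes $2\sigma_{uv}q_uq_v\le2\sigma_{uv}q_v$ to $\bar R$.

For $M>1$, choose the channel with $C(2P\alpha_m)=M^m$ and $q_m=M^{1-m}$. Summation by parts gives $\Cerg(2P)\ge\ell(M-1)$, so $\Cort\ge\ell(M-1)-\frac12\log\ell$. Given a power split, let $v^*$ be the smallest $v$ with $\alpha_\ell z_{vv}<\alpha_v$. It exists because $z_{\ell\ell}=0$.
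\begin{itemize}
\item If $v<v^*$, then $\alpha_\ell z_{uv}\ge\alpha_v$. The first bound in~\eqref{eq:KT} gives $2\sigma_{uv}\le1$.
\item If $v>v^*$, then $\alpha_v\theta_{uv}\le\alpha_\ell z_{v^*v^*}<\alpha_{v^*}$. The second bound gives $2\sigma_{uv}q_v\le M^{v^*}M^{1-v}\le1$.
\item If $v=v^*$, the second bounds telescope over $u$, and $\sum_u2\sigma_{uv}q_v\le C(2P\alpha_v)q_v=M$.
\end{itemize}
Hence $\bar R\le M+\ell^2$ throughout the region. Letting $M\to\infty$ completes the proof.

\section{Proof of Theorem~\ref{thm:ach}}\label{app:ach}

The strategy is monotone because~\eqref{eq:served} is preserved when levels are raised. Write $R=\frac12\log\frac A{K+1}$ and fix the levels $\bx$. Let $j_0$ be the largest $j\ge0$ with $B_j(\bx)>j$, and let $j_0=0$ if there is none. In both cases $B_{j_0}(\bx)\ge j_0$, and the served users are exactly those with $x_k>j_0$. The remaining users have total received power at most $KA^{j_0}$.

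Let $J$ be a nonempty set of served users, and let $x$ be the largest level in $J$. Then $|J|\le B_x(\bx)-B_{j_0}(\bx)\le x-j_0$. Therefore
\[
C\Big(\frac{\sum_{k\in J}A^{x_k}}{1+KA^{j_0}}\Big)>\frac12\log\frac{A^{x-j_0}}{K+1}\ge(x-j_0)R\ge|J|\,R\ .
\]
So the served users' rates lie in the interior of the capacity region of the Gaussian MAC in which the other users are treated as noise. Draw independent Gaussian codebooks of variance slightly below $P$. Averaged over the codebooks, the undecoded codewords are white Gaussian noise, and the error probability vanishes in each state. There are finitely many states, so one sequence of codes works for all of them.

Finally, $\bar R=R\,\E L$. By Theorem~\ref{thm:ort} and Lemma~\ref{lem:T},
\[
\Cort=\E\,C(KA^{\xi_1})+O(1)=\tfrac12\,\E\xi_1\,\log A+O(1)
\]
as $A\to\infty$. This gives both limits.

\section{Proof of Theorem~\ref{thm:outer}}\label{app:outer}

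The second inequalities in~\eqref{eq:outer1} and~\eqref{eq:outer2} follow from Theorem~\ref{thm:ort} and Lemma~\ref{lem:T}. For the first ones we use two lemmas, which hold for every achievable strategy.

\begin{lemma}\label{lem:single}
For each user $k$, the sequence $g(m)\dff\max\{r_k(\bs):s_k\le m\}$ satisfies $\Pi(g)\le P$.
\end{lemma}
\begin{proof}
A receiver that observes $\sqrt{\alpha_m}X_k+N$ can simulate $Y_{\bs}$ for any $\bs$ with $s_k\le m$. It does so by scaling, adding noise, and generating the other users' codewords itself. It therefore recovers every stream of user $k$ that is decoded in some such state. These sets of streams are nested in $m$ and have total rates at least $g(m)$. Now apply~\eqref{eq:BC}.
\end{proof}

\begin{lemma}\label{lem:genie}
Let $k_1,\dots,k_d$ be distinct users and let $\bs$ be a state. For each $i$, let $\bs^{(i)}$ be any state that agrees with $\bs$ in the coordinates $k_i,\dots,k_d$. Then
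\[
\sum_{i=1}^dr_{k_i}(\bs^{(i)})\le C\Big(P\sum_{i=1}^d\alpha_{s_{k_i}}\Big)\ .
\]
\end{lemma}
\begin{proof}
Let $W_k$ denote all messages of user $k$, and let $W'$ denote those of the users not in the list. The inputs are independent, so the Gaussian entropy bound and the chain rule give
\[
nC\Big(P\sum_i\alpha_{s_{k_i}}\Big)\ge I(W_{k_1},\dots,W_{k_d};Y^n_{\bs}\mid W')=\sum_{i=1}^dI(W_{k_i};Y_{\bs}^n\mid W_{k_1},\dots,W_{k_{i-1}},W')\ .
\]
Use the same noise in all states. In the $i$th term, $Y_{\bs}^n-Y^n_{\bs^{(i)}}$ is a function of the conditioning messages, which are independent of $W_{k_i}$. Hence this term is at least $I(W_{k_i};Y^n_{\bs^{(i)}})$. By Fano's inequality it is at least $nr_{k_i}(\bs^{(i)})-o(n)$.
\end{proof}

Now fix an achievable monotone strategy. Time sharing equally among its $K!$ relabelings preserves achievability, monotonicity, and $\bar R$. We may therefore assume that it is \emph{symmetric}: $r_k(\bs)$ is a function, the same for all $k$, of $s_k$ and the multiset of the other coordinates. For a state $\bs$ write $M_m\dff\#\{k:s_k\le m\}$, with $M_0=0$.

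\step{Proof of the bound \eqref{eq:outer1}}
For $1\le i\le K$, let $g_i(m)$ be the rate of a user in state $m$ when $i-1$ of the others are in state $m$ and the remaining $K-i$ are in state $\ell$. By monotonicity, $g_i(m)$ is nondecreasing in $m$ and nonincreasing in $i$. Apply Lemma~\ref{lem:genie} to all users in the state $(m,\dots,m)$, where $\bs^{(i)}$ has its first $i-1$ coordinates replaced by $\ell$. This gives
\begin{equation}\label{eq:gsum}
\sum_{i=1}^Kg_i(m)\le C(KP\alpha_m)\ .
\end{equation}
For each threshold $t\ge0$ define the level
\[
x_t(m)\dff\#\{i:g_i(m)>t\}\in\{0,\dots,K\}\ .
\]
It is nondecreasing in $m$, and $\int_0^\infty x_t(m)\,dt=\sum_ig_i(m)$.

We claim that if $r_k(\bs)>t$, then user $k$ is served under the levels $\bx_t(\bs)\dff(x_t(s_1),\dots,x_t(s_K))$. Let $j\ge x_t(s_k)$ be an integer, and let $m$ be the largest index with $x_t(m)\le j$. Then $m\ge s_k$ and $B_j(\bx_t(\bs))=M_m$. Raise the $M_m$ users with state at most $m$ to state $m$, and raise all others to state $\ell$. Monotonicity gives $g_{M_m}(m)\ge r_k(\bs)>t$. Since $g_i(m)$ is nonincreasing in $i$, we obtain $M_m\le x_t(m)\le j$. This proves the claim.

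For fixed $t$, the levels $x_t(S_1),\dots,x_t(S_K)$ are i.i.d. The claim, \eqref{eq:gamma}, and~\eqref{eq:gsum} therefore yield
\[
\bar R=\int_0^\infty\E\,\#\{k:r_k(\bS)>t\}\,dt\le\int_0^\infty\E\,L(\bx_t(\bS))\,dt\le\gamma_K\int_0^\infty\E\,x_t(S_1)\,dt\le\gamma_K\Cerg(KP)\ .
\]

\step{Proof of the bound \eqref{eq:outer2}}
Put $Q=KP$. From each state $\bs$ we construct a nonnegative nondecreasing sequence $\rho=\rho(\bs)$ such that
\begin{equation}\label{eq:goal}
\bar R\le2\,\E\sum_mp_m\rho_m(\bS)\qquad\text{and}\qquad\Pi(\rho(\bs))\le\tfrac52Q\ \text{ for every }\bs\ .
\end{equation}
Together these give $\bar R\le2T(\frac52Q)$.

\medskip\noindent\emph{Construction.} Let $\bs\vee m$ be the state with coordinates $s_k\vee m\dff\max\{s_k,m\}$. By symmetry, all users with $s_k\le m$ have the same rate in the state $\bs\vee m$. Call it $c_m$, and set $c_m=0$ if $M_m=0$. Define
\[
f_m\dff\min_{j\ge m}c_j\ ,\qquad a_m\dff\sum_{k:\,s_k\le m}f_{s_k}\ ,\qquad b_m\dff M_mf_m\ ,\qquad\rho_m\dff\frac{a_m+b_m}2\ .
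\]
These sequences are nonnegative and nondecreasing, and $\Delta_m\dff b_m-a_m\ge0$. For $j\ge s_k$, monotonicity gives $r_k(\bs)\le r_k(\bs\vee j)=c_j$. Hence $r_k(\bs)\le f_{s_k}$.

\medskip\noindent\emph{Average rate.} Let $e_m\dff\E[f_m(M_m-M_{m-1})]$. We have just shown that $\bar R\le\sum_me_m$. Both $f_m$ and $M_m$ are functions of $\bS\vee m$. Given $\bS\vee m$, each of the $M_m$ users with $S_k\le m$ has $S_k=m$ with probability $p_m/F_m$. Consequently $p_m\E b_m=F_me_m$. Also $\E a_m=\sum_{j\le m}e_j$, so $\sum_mp_m\E a_m=\sum_mq_me_m$. Since $F_m+q_m\ge1$,
\[
2\,\E\sum_mp_m\rho_m=\sum_m(F_m+q_m)e_m\ge\bar R\ .
\]
This is the first part of~\eqref{eq:goal}.

\medskip\noindent\emph{Two power constraints.} Fix $\bs$ and $j\le m$. List the users with $s_k\le m$ as $k_1,k_2,\dots$ in nondecreasing order of $s_k$. Apply Lemma~\ref{lem:genie} to this list and the state $\bs\vee j$, taking $\bs^{(i)}=\bs\vee(s_{k_i}\vee j)$. By the ordering, $\bs^{(i)}$ agrees with $\bs\vee j$ on $k_i$ and on all later users in the list. Moreover $r_{k_i}(\bs^{(i)})=c_{s_{k_i}\vee j}\ge f_{s_{k_i}\vee j}$. Thus
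\[
a_m+\Delta_j=\sum_{k:\,s_k\le m}f_{s_k\vee j}\le C\Big(P\sum_{k:\,s_k\le m}\alpha_{s_k\vee j}\Big)\ .
\]
Exponentiate, multiply by $\delta_m$, and sum over $m\ge j$. Using $\sum_{m\ge i}\delta_m=1/\alpha_i$, we get
\[
\sum_{m\ge j}\delta_m\big(4^{a_m+\Delta_j}-1\big)\le P\sum_{k=1}^K\alpha_{s_k\vee j}\sum_{m\ge s_k\vee j}\delta_m=Q\ .
\]
With $H_j\dff\sum_{m\ge j}\delta_m4^{a_m}$ and $y_j\dff2^{\Delta_j}\ge1$, this reads
\begin{equation}\label{eq:p1}
y_j^2H_j\le Q+\nu_j\ .
\end{equation}
Next, let $g$ be the sequence in Lemma~\ref{lem:single}, which is the same for all users. We have $\Delta_m\le Kc_m\le Kg(m)$, and so
\begin{equation}\label{eq:p2}
\sum_m\delta_m\ln y_m\le\frac K2\sum_m\delta_m\ln4^{g(m)}\le\frac K2\,\Pi(g)\le\frac Q2\ .
\end{equation}

\medskip\noindent\emph{Combining the constraints.} Set $H_{\ell+1}=0$ and $G_m\dff\sqrt{H_m(Q+\nu_m)}$ for $m\le\ell+1$. For $m\le\ell$ set $z_m\dff\sqrt{(Q+\nu_m)/H_m}$. By~\eqref{eq:p1}, $z_m\ge y_m\ge1$. By the definitions and the AM--GM inequality,
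\[
2G_m=z_mH_m+\frac{Q+\nu_m}{z_m}\ ,\qquad 2G_{m+1}\le z_mH_{m+1}+\frac{Q+\nu_{m+1}}{z_m}\ .
\]
The function $z\mapsto z4^{a_m}+1/z$ is increasing for $z\ge1$. Also $1/y\ge1-\ln y$, and $y_m4^{a_m}=4^{\rho_m}$. Therefore
\[
2(G_m-G_{m+1})\ge\delta_m\Big(z_m4^{a_m}+\frac1{z_m}\Big)\ge\delta_m\Big(y_m4^{a_m}+\frac1{y_m}\Big)\ge\delta_m\big(4^{\rho_m}+1-\ln y_m\big)\ .
\]
Summing over $m$ and using~\eqref{eq:p2} gives $2G_1\ge\Pi(\rho)+2\nu_1-Q/2$. Finally, $G_1=(Q+\nu_1)/z_1\le Q+\nu_1$. Hence $\Pi(\rho)\le\frac52Q$, which completes the proof of~\eqref{eq:goal}.

\section{Proof of Theorem~\ref{thm:gamma}}\label{app:gamma}

The bound $\gamma_K\le2$ follows by applying~\eqref{eq:outer2} to the channels of Theorem~\ref{thm:ach} and letting $A\to\infty$.

\step{Two users}
Let $\omega_i=\PP(\xi_1=i)$. A user of level $2$ is always served, and a user of level $1$ is served exactly when the other has level $2$. The ratio in~\eqref{eq:gamma} is therefore
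\[
\frac{2\omega_2(1+\omega_1)}{\omega_1+2\omega_2}\ .
\]
It is nondecreasing in $\omega_2$, so we may take $\omega_2=1-\omega_1$. With $y=2-\omega_1\in[1,2]$ the ratio becomes $8-2y-6/y$. Its maximum is $8-4\sqrt3$, attained at $y=\sqrt3$.

\medskip
For~\eqref{eq:asym}, write $\epsilon\dff\sqrt{\ln K/K}$, fix a small $\eta>0$, and let $U_1,\dots,U_K$ be i.i.d.\ uniform on $(0,1)$. We use $\int_0^1\sqrt{t(1-t)}\,dt=\pi/8$, Hoeffding's inequality $\PP(\Bin(K,t)\le K(t-d))\le e^{-2Kd^2}$ for $d\ge0$, and three classical results.
\begin{itemize}
\item Koml\'os--Major--Tusn\'ady~\cite{KMT}: there is an absolute constant $\kappa$ such that $n(t)\dff\#\{k:U_k\le t\}$ can be coupled with a Brownian bridge $\mathbb B$ so that $\sup_t|n(t)-Kt-\sqrt K\,\mathbb B(t)|\le\kappa\ln K$ with probability at least $1-1/K$.
\item Doob~\cite{Doob}: for $a,b>0$, the bridge $\mathbb B$ reaches the line $a(1-t)+bt$ on $[0,1]$ with probability $e^{-2ab}$.
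\item Moderate deviations~\cite[Ch.~VIII]{Petrov}: for fixed $c>0$, uniformly in $t\in[\eta,1-\eta]$,
\begin{equation}\label{eq:md}
\PP\Big(\Bin(K,t)>Kt+cK\epsilon\sqrt{t(1-t)}\Big)=K^{-c^2/2+o(1)}\ .
\end{equation}
\end{itemize}

\step{Lower bound for many users}
We have $\sqrt{t(1-t)}=\inf_{\lambda>0}\frac12(\lambda t+(1-t)/\lambda)$. By dominated convergence there is a finite set $\Lambda$, depending only on $\eta$, such that
\[
\psi(t)\dff\min_{\lambda\in\Lambda}\frac12\Big(\lambda t+\frac{1-t}\lambda\Big)\qquad\text{satisfies}\qquad\int_0^1\psi(t)\,dt\le\frac\pi8+\eta\ .
\]
By Doob's formula, $\mathbb B$ reaches $\sqrt{\ln K}\,\psi$ with probability at most $|\Lambda|K^{-1/2}$. Hence, with probability $1-O(K^{-1/2})$,
\begin{equation}\label{eq:env}
n(t)\le\beta(t)\dff Kt+K\epsilon\,\psi(t)+\kappa\ln K\qquad\text{for all }t\in[0,1]\ .
\end{equation}
Take $\xi_k=\min\{K,\lceil\beta(U_k)\rceil\}$. Suppose that~\eqref{eq:env} holds, and let $j<K$ satisfy $B_j>0$. Let $t$ be the largest $U_k$ among the users with $\xi_k\le j$. Then $B_j\le n(t)\le\beta(t)\le j$. For $j\ge K$ the bound $B_j\le j$ is trivial, so all users are served. We conclude that
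\[
\E L\ge K\big(1-O(K^{-1/2})\big)\ ,\qquad\E\xi_1\le\frac K2+\Big(\frac\pi8+\eta\Big)K\epsilon+\kappa\ln K+1\ .
\]
Since $K^{-1/2}=o(\epsilon)$, this gives $\gamma_K\ge2-(\frac\pi2+4\eta+o(1))\epsilon$.

\step{Upper bound for many users}
Take any law in~\eqref{eq:gamma}. Represent it as $\xi_k=\xi(U_k)$ with $\xi(\cdot)$ nondecreasing, and let $\mu=\int_0^1\xi(t)\,dt=\E\xi_1$. Let $\sigma(t)$ be the probability that user $1$ is served given $U_1=t$. Then $\sigma$ is nondecreasing and $\E L=K\int_0^1\sigma$. Taking $j=\xi(t)$ in~\eqref{eq:served} shows that
\begin{equation}\label{eq:sigma}
\sigma(t)\le\PP\big(1+\Bin(K-1,t)\le\xi(t)\big)\le\PP\big(\Bin(K,t)\le\xi(t)\big)\ .
\end{equation}
Below, $K$ is larger than a threshold that depends only on $\eta$.

Suppose first that $\mu\le K/9$. Markov's inequality and the bound $\E[(1+\Bin(K-1,t))^{-1}]\le1/(Kt)$ give $\sigma(t)\le\xi(t)/(Kt)$. Hence $K\int_{2/3}^1\sigma\le\frac32\mu$. Next, $\xi(\frac23)\le3\mu\le K/3$. If $\xi(\frac23)=0$, then $\sigma(\frac23)=0$. Otherwise $3\mu\ge1$, and Hoeffding's inequality gives $\sigma(\frac23)\le e^{-2K/9}\le3\mu e^{-2K/9}$. In both cases
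\[
\frac{\E L}\mu\le\frac32+3Ke^{-2K/9}<2-2\epsilon\ .
\]

Since $\pi/2<2$, it remains to treat the laws with $\mu>K/9$ and $\E L/\mu\ge2-2\epsilon$. As $\mu\le K$, these satisfy
\begin{equation}\label{eq:near}
\int_0^1\sigma\ge\frac15\ ,\qquad\frac{2\mu}K-\int_0^1\sigma\le2\epsilon\ .
\end{equation}
Let $t_0\dff\inf\{t:\sigma(t)>K^{-2}\}$. The first inequality in~\eqref{eq:near} gives $1-t_0\ge\frac16$. By~\eqref{eq:sigma} and Hoeffding's inequality,
\begin{equation}\label{eq:crude}
\xi(t)\ge K(t-\epsilon)\qquad\text{for }t>t_0\ .
\end{equation}
Hence $2\mu/K\ge1-t_0^2-2\epsilon$. We also have $\int_0^1\sigma\le K^{-2}+1-t_0-\int_{t_0}^1(1-\sigma)$. Substituting both bounds into~\eqref{eq:near} yields
\[
t_0(1-t_0)+\int_{t_0}^1(1-\sigma)\le4\epsilon+K^{-2}\le5\epsilon\ .
\]
It follows that $t_0\le30\epsilon$ and $\int_0^1(1-\sigma)\le35\epsilon$. The function $1-\sigma$ is nonincreasing, so for $t\ge\eta$, \eqref{eq:sigma} gives
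\[
\PP\big(\Bin(K,t)>\xi(t)\big)\le1-\sigma(t)\le35\epsilon/\eta=K^{-1/2+o(1)}\ .
\]
Comparing this with~\eqref{eq:md} for $c=1-\eta$, we obtain
\[
\xi(t)\ge Kt+(1-\eta)K\epsilon\sqrt{t(1-t)}\qquad\text{for }t\in[\eta,1-\eta]\ .
\]
Outside this interval use~\eqref{eq:crude} for $t>t_0$, and $\xi(t)\ge0$ for $t\le t_0$. Integration gives
\[
\frac\mu K\ge\frac12-\frac{t_0^2}2-2\eta\epsilon+(1-\eta)\Big(\frac\pi8-\eta\Big)\epsilon\ge\frac12+\Big(\frac\pi8-4\eta\Big)\epsilon-450\epsilon^2\ .
\]
Since $\E L\le K$, we get $\E L/\mu\le2-(\frac\pi2-16\eta-o(1))\epsilon$, uniformly over the laws. As $\eta$ is arbitrary, the two bounds prove~\eqref{eq:asym}.

\begin{thebibliography}{99}

\bibitem{Sh97} S.~Shamai (Shitz), ``A broadcast strategy for the Gaussian slowly fading channel,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 1997.

\bibitem{Cover} T.~M. Cover, ``Broadcast channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~18, no.~1, 1972.

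\bibitem{Bergmans} P.~P. Bergmans, ``A simple converse for broadcast channels with additive white Gaussian noise,'' \emph{IEEE Trans. Inf. Theory}, vol.~20, no.~2, 1974.

\bibitem{SS03} S.~Shamai (Shitz) and A.~Steiner, ``A broadcast approach for a single-user slowly fading MIMO channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~49, no.~10, 2003.

\bibitem{YLST} J.~W. Yoo, T.~Liu, S.~Shamai (Shitz), and C.~Tian, ``Worst-case expected-capacity loss of slow-fading channels,'' arXiv:1208.4790.

\bibitem{Sh00} S.~Shamai (Shitz), ``A broadcast approach for the multiple-access slow fading channel,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2000.

\bibitem{MT07} P.~Minero and D.~N.~C. Tse, ``A broadcast approach to multiple access with random states,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2007.

\bibitem{MFT} P.~Minero, M.~Franceschetti, and D.~N.~C. Tse, ``Random access: An information-theoretic perspective,'' \emph{IEEE Trans. Inf. Theory}, vol.~58, no.~2, 2012; arXiv:0912.3264.

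\bibitem{Pillai} S.~R.~B. Pillai, B.~K. Dey, Y.~Deshpande, and K.~Iyer, ``Power controlled adaptive sum-capacity of fading MACs with distributed CSI,'' arXiv:1208.4777.

\bibitem{ZTS} M.~Zohdy, A.~Tajer, and S.~Shamai (Shitz), ``Broadcast approach to multiple access with local CSIT,'' \emph{IEEE Trans. Commun.}, 2019.

\bibitem{TSS} A.~Tajer, A.~Steiner, and S.~Shamai (Shitz), ``The broadcast approach in communication networks,'' \emph{Entropy}, vol.~23, no.~1, 2021; arXiv:2101.07173.

\bibitem{KT} S.~Kazemi and A.~Tajer, ``Multiaccess communication via a broadcast approach adapted to the multiuser channel,'' arXiv:1712.08720, December 2017. Theorem numbers and notation refer to this version.

\bibitem{JVG} N.~Jindal, S.~Vishwanath, and A.~Goldsmith, ``On the duality of Gaussian multiple-access and broadcast channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~50, no.~5, 2004.

\bibitem{KW} A.~G. Konheim and B.~Weiss, ``An occupancy discipline and applications,'' \emph{SIAM J. Appl. Math.}, vol.~14, no.~6, 1966.

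\bibitem{KMT} J.~Koml\'os, P.~Major, and G.~Tusn\'ady, ``An approximation of partial sums of independent RV's, and the sample DF. I,'' \emph{Z. Wahrscheinlichkeitstheorie verw. Gebiete}, vol.~32, 1975.

\bibitem{Doob} J.~L. Doob, ``Heuristic approach to the Kolmogorov--Smirnov theorems,'' \emph{Ann. Math. Statist.}, vol.~20, no.~3, 1949.

\bibitem{Petrov} V.~V. Petrov, \emph{Sums of Independent Random Variables}. Springer, 1975.

\end{thebibliography}
\end{document}
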